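# Exact Chi-Squared Tests of Dimensionality in Sliced Inverse Regression, and the Limits of Their Power

Claude

*Autonomous unpublished manuscript*

Schott (1994) gave asymptotically chi-squared tests for determining the number $k$ of linear combinations of $p$ elliptically distributed predictors on which a response depends. For each $m\le p-2$ we construct a randomized statistic that is exactly chi-squared in finite samples whenever $k\le m$, with no condition on moments, link, or latent roots. Under the regularity conditions behind Schott's tests it differs from his statistic by $o_p(1)$, provided that $p\ge 2m+1$ or a condition on root multiplicities holds. It is consistent whenever $m<k<p-m$. For $m\ge1$ and $p\ge 2m+2$, and among alternatives with a conditional density, it is consistent wherever any exactly similar test has power different from its level. A modification, whose null distribution is uniformly within a nearly exponentially small distance of chi-squared, is consistent whenever $k>m$.

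KEY WORDS: Central subspace; Elliptically symmetric distribution; Reflection; Similar test; Spherical harmonics; Stochastic localization.

## 1. INTRODUCTION

Suppose that a real response $y$ is related to a $p$-dimensional predictor $x$ through

$$y=f(\beta_1'x,\ldots,\beta_k'x,\varepsilon),\tag{1}$$

where $f$ and the $\beta$'s are unknown, $\varepsilon$ is independent of $x$, and $k$ is as small as possible. The $\beta$'s span the effective dimension-reduction (EDR) space. Li (1991) estimated this space from the means of $x$ within slices of $y$ and gave a large-sample test of dimension for normal $x$. Cook and Weisberg (1991) pointed out that the slice covariance matrices can reveal further directions.

Schott (1994, Theorems 1 and 2 and Corollary 1) derived Wald tests from the slice means, the slice covariance matrices, and both together. They are asymptotically chi-squared when $x$ is elliptically symmetric. His derivation uses fourth moments and a gap between latent roots, and the approximation can be poor: at nominal level .05 his simulated levels range from .000 to .857. He also noted that the tests miss directions that affect only higher inverse moments.

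Later work weakened the assumptions on $x$ (Velilla 1998; Bura and Cook 2001; Cook and Ni 2005) and treated other moment matrices (Shao, Cook, and Weisberg 2007; Li and Wang 2007; Bura and Yang 2011; Yoo 2013). Permutation and bootstrap calibrations were given by Cook and Yin (2001), Portier and Delyon (2014), and Nordhausen, Oja, and Tyler (2022). Chen and Fang (2019) allowed the rank to be smaller than hypothesized, and Yu, Wang, Liu, and Zou (2026) tested dimension through predictive risk. The guarantees for these procedures are asymptotic. Finite-sample bounds are available in the related normal analysis of variance problem (Schott 1984). We know of no earlier consistent test of $k\le m$, for $m\ge1$, with an exactly known null distribution.

In this article we keep Schott's assumption of elliptical symmetry and take $m\le p-2$. Theorem 1 replaces each of his statistics by a randomized one that is exactly chi-squared under the whole hypothesis $k\le m$. The two are asymptotically equivalent in the regular case, subject to a multiplicity condition that is automatic when $p\ge2m+1$ and cannot be omitted in general. Theorem 2 determines what exactness costs. For $m\ge1$, $p\ge2m+2$, and alternatives with a conditional density, the regressions that no exactly similar test can detect are precisely those that depend on $x$ through $m$ linear combinations and the Mahalanobis radius. Our test is consistent against all others. Theorem 3 shows that every alternative can be detected once a nearly exponentially small error in the null distribution is allowed.

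Several tools come from elsewhere. Signs of determinants are familiar in affine invariant inference (Oja 1999). Rotational symmetry of the discarded coordinates was exploited by Nordhausen et al. (2022), and harmonic analysis of multi-index models by Latourelle-Vigeant and Misiakiewicz (2026). The reweighting in Section 3 is a discrete form of Eldan's (2013) stochastic localization; see Lee and Vempala (2016) and Chen and Eldan (2022). Its purpose is related to that of the betting tests of Martinez-Taboada and Ramdas (2026), which combine finite-sample validity with Gaussian efficiency for a bounded mean. Theorem 3 uses the neighborhood method of Donoho (1988).

## 2. SYMMETRIES AND DIMENSIONALITY MATRICES

Let $\mathcal P$ be the set of distributions of $(y,x)$ for which $x=\mu+\Sigma^{1/2}z$, where $\Sigma$ is positive definite, $z$ is spherically symmetric, and $\Pr(z=0)=0$. No moments are assumed. We observe $N$ independent pairs from a member of $\mathcal P$. Fix $0\le m\le p-2$, put $q=p-m$, and let $\mathcal H_m$ be the subset of $\mathcal P$ on which $k\le m$. In limit statements $p$ is fixed.

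Let $K$ be the compact group of orthogonal matrices $O$ such that $(y,Oz)$ is distributed as $(y,z)$. For a subspace $U$, let $O(U)$ be the group of orthogonal maps that fix $U^\perp$ pointwise. Define

$$k_*=p-\max\{\dim U: O(U)\subset K\}.$$

Equivalently, $k_*$ is the least number of columns of a matrix $B$ such that $y$ is independent of $z$ given $(B'z,|z|)$. Thus $k_*$ counts the linear combinations needed when the Mahalanobis radius is also available. The next result is proved in Section A.4.

**Lemma 1.** (a) $\min(k,p-k)\le k_*\le k$. (b) If $k_*>m$ and $p\ge 2m+2$, then for almost every $p\times(q-1)$ matrix $C$, the identity is the only $O\in K$ with $OC=C$.

Under the null hypothesis, by contrast, a reflection always survives.

**Lemma 2.** If $k_*\le m$, then for every $p\times(q-1)$ matrix $C$ there is an affine map $g$, with determinant $-1$, such that $C'g(x)\equiv C'x$ and $(y,g(x))$ is distributed as $(y,x)$.

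To see this, take $U$ of dimension $q$ with $O(U)\subset K$. It contains a unit vector $v$ orthogonal to the columns of $\Sigma^{1/2}C$, and we may use $g(x)=\mu+\Sigma^{1/2}(I-2vv')\Sigma^{-1/2}(x-\mu)$. The map is unknown, but our procedures need only the sign of its determinant.

We next recall Schott's statistics. Divide a sample of size $n$ into $h\ge2$ equal slices by the order of $y$, breaking ties by the observation label. Let $\bar x_i$ and $\hat\Omega_i$ be the empirical mean and covariance matrix of slice $i$, and let $\bar x$ and $\hat\Omega$ be their averages. Put

$$\bar w_i=\hat\Omega^{-1/2}(\bar x_i-\bar x),\qquad S_i=\hat\Omega^{-1/2}\hat\Omega_i\hat\Omega^{-1/2},$$

$$\hat W_1=h^{-1}\sum_i\bar w_i\bar w_i',\qquad \hat W_2^*=h^{-1}\sum_i(S_i-I)^2,\qquad \hat W_3^*=\hat W_1+\hat W_2^*.$$

Fix $a\in\{1,2,3\}$. For $a\ge2$ let $\hat\tau_i=\operatorname{tr}(\hat P^*S_i)/q$, where $\hat P^*$ is the eigenprojection of $\hat W_a^*$ for its $q$ smallest latent roots. Obtain $\hat W_a$ from $\hat W_a^*$ by replacing $S_i-I$ with $S_i-\hat\tau_iI$.

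Let $\hat P=\hat\Gamma\hat\Gamma'$, with $\hat\Gamma'\hat\Gamma=I_q$, be the eigenprojection of $\hat W_a$ for its $q$ smallest roots. Consider

$$n^{1/2}\hat\Gamma'\bar w_i,\qquad n^{1/2}\hat\Gamma'(S_i-\hat\tau_iI)\hat\Gamma\qquad(i=1,\ldots,h).\tag{2}$$

Let $t$ list the vectors in (2) if $a=1$, the matrices if $a=2$, and both if $a=3$. Schott's statistic is the Wald statistic $T=t'\hat\Phi^+t$, computed with $n=N$. Here $\hat\Phi$ estimates the covariance matrix of $t$, and $+$ denotes the Moore–Penrose inverse. The value of $T$ does not depend on the basis $\hat\Gamma$.

Write $\Omega$, $W_a$, and $W_a^*$ for the population versions. We call a distribution *regular* if the following hold.

- **(R1)** $k=m$, $y$ has a continuous distribution function, and $E|x|^4<\infty$.
- **(R2)** For $W_a$, and for $W_a^*$ if $a\ge2$, the $m$ largest latent roots strictly exceed the others, and their latent vectors span the image of the EDR space under $\Omega^{1/2}$.
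- **(R3)** With $\hat\Gamma$ chosen to converge, the limiting covariance matrix $\Phi$ of $t$ has rank $\nu\ge1$, and $\hat\Phi^+\to\Phi^+$ in probability.

Conditions (R1) and (R2) make explicit the setting of Schott's expansions. His Appendix supplies the estimators and ranks in (R3); for instance, $\nu=(h-1)\{q(q+1)/2-1\}$ when $a=2$. In the regular case $T$ converges in distribution to $\chi^2_\nu$.

## 3. AN EXACT TEST OF DIMENSION

We first extract from $t$ a part that changes sign under the reflection of Lemma 2. Let $C$ be $p\times(q-1)$, and let $D=(D_0,\ldots,D_{m-1})$ consist of $(q-1)\times m$ matrices. Put

$$A_1=(I-\hat P)\sum_{l=0}^{m-1}\hat W_a^{\,l}\,\hat\Omega^{1/2}CD_l,\qquad A_2=\hat P\hat\Omega^{1/2}C,$$

omitting $A_1$ if $m=0$. Let $e$ be the unit vector orthogonal to the $p-1$ columns of $(A_1,A_2)$ for which $\det(A_1,A_2,e)>0$. In parallel with (2), let $u(C,D)$ list the first, the second, or both of

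$$n^{1/2}e'\bar w_i,\qquad n^{1/2}A_2'S_ie\qquad(i=1,\ldots,h),\tag{3}$$

according as $a=1$, 2, or 3. Set $u(C,D)=0$ if $\hat\Omega$ is singular, if tied roots leave an eigenprojection undefined, or if $(A_1,A_2)$ has rank below $p-1$.

We will show that $u(C,D)$ is exactly symmetric about 0 under $\mathcal H_m$. Any sign-change test applied to its values on disjoint blocks of data is therefore valid in finite samples. The following construction goes further and recovers the whole of $T$.

Draw $q$ independent copies of $(C,D)$, with independent standard normal entries. Stack the $q$ resulting vectors (3), and truncate each coordinate to $[-\kappa,\kappa]$, where $\kappa\ge1$. Call the result $u$ and its length $d$, and fix an integer $1\le\nu\le d$. Without looking at the data, form disjoint blocks of $b$ observations, with $b$ a multiple of $h$. Assign $J+1$, $L_0$, and $L$ blocks to Steps 1, 2, and 3, where $J,L_0,L\ge1$.

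*Step 1.* For distributions on a Euclidean space, let $\|P-Q\|$ be the supremum of $|P(H)-Q(H)|$ over closed half-spaces $H$. Using the first copy of $C$, let $P_j$ be the empirical distribution of $(y,C'x,x)$ in block $j=0,\ldots,J$. For an invertible affine map $g$ of $\mathbb R^p$, obtain $gP$ by applying $g$ to the last component only. Define

$$\Delta^\pm(P,Q)=\inf\{\|gP-Q\|:\ \pm\det g>0\}.$$

Call block $j\ge1$ a success if $\Delta^+(P_j,P_0)<\Delta^-(P_j,P_0)$, deciding ties by a fair coin. Let $\mathcal E$ be the event of more than $3J/4$ successes. Define $\alpha_J$ and $\rho>0$ by

$$\alpha_J=\Pr\{\mathrm{binomial}(J,1/2)>3J/4\}=\Pr(\chi^2_\nu>\rho^2).$$

*Step 2.* Let $\hat V$ be the average of $uu'$ over the $L_0$ blocks. Denote its $\nu$ largest latent roots by $\hat\lambda_i$, with orthonormal latent vectors $\hat\gamma_i$. Let $\hat\Xi$ be the $\nu\times d$ matrix with rows $\max(\hat\lambda_i,\kappa^{-2})^{-1/2}\hat\gamma_i'$.

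*Step 3.* For the last $L$ blocks put $\xi_j=\hat\Xi u_j$, so that $|\xi_j|\le\kappa_1=d^{1/2}\kappa^2$. Let $\pi_0$ be the $N_\nu(0,I)$ distribution conditioned on $|v|\le\rho$. Writing $\bar v_j$ for the mean of $\pi_j$, define

$$\pi_j(dv)=\{1+c_j(v-\bar v_{j-1})'\xi_j\}\,\pi_{j-1}(dv),\qquad c_j=\min\Big\{\frac{L^{1/2}}{L-j+1},\ \frac1{4\rho\kappa_1}\Big\}.\tag{4}$$

The factor in braces is at least $1/2$ and has $\pi_{j-1}$-mean 1, so each $\pi_j$ is a probability distribution.

If $\mathcal E$ does not occur, draw $\zeta$ from $\pi_L$. If it does, draw $\zeta$ from $N_\nu(0,I)$ conditioned on $|v|>\rho$. Our statistic is $\tilde T=|\zeta|^2$. In limit statements we take

$$b=h\lceil N^{1/2}\rceil,\quad L_0=\lceil N^{1/4}\rceil,\quad J=\kappa=\lceil\log N\rceil,\quad L=\lfloor N/b\rfloor-L_0-J-1.\tag{5}$$

**Theorem 1.** Let $0\le m\le p-2$.

(a) For every sample size and every choice of blocks and constants as described, $\tilde T$ has exactly the $\chi^2_\nu$ distribution under every member of $\mathcal P$ with $k_*\le m$. In particular this holds throughout $\mathcal H_m$.

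(b) Suppose that the distribution is regular, that $\nu$ is the rank in (R3), and that none of the $m$ largest roots of $W_a$ has multiplicity $q$ or more. The last condition always holds if $p\ge2m+1$. Then, with (5), $\tilde T-T\to0$ in probability. The same is true under every contiguous sequence of alternatives.

Part (a) alone could be achieved by ignoring the data. The point is that one statistic has both properties: it keeps the local power of Schott's test, and its level is exact even with weak directions, with $k<m$, or with Cauchy predictors.

## 4. DETECTABLE ALTERNATIVES

A test, possibly randomized, is *similar* on $\mathcal H_m$ if it rejects with the same probability $\alpha$ under every member of $\mathcal H_m$. Every test based on an exactly known null distribution is similar. Call a distribution *dominated* if it is absolutely continuous with respect to the product of the marginal distributions of $y$ and $x$. This holds if $y$ is discrete or has a conditional density given $x$.

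**Theorem 2.** (a) Let $p\ge2m+2$. With (5), $\tilde T\to\infty$ in probability under every member of $\mathcal P$ with $k_*>m$. In particular this holds whenever $m<k<p-m$.

(b) Let $1\le m\le p-2$. For every $N$, every test that is similar of level $\alpha$ on $\mathcal H_m$ has power exactly $\alpha$ under every dominated member of $\mathcal P$ with $k_*\le m$.

Part (a) does not require that the extra directions affect any particular inverse moment. Part (b) applies, for instance, to $y=|z|^2+\varepsilon$ with normal $z$ and $\varepsilon$. There $k=p$, yet no similar test of $k\le1$ has any power beyond its level.

Part (b) also shows that the multiplicity condition in Theorem 1 cannot be omitted, for our statistic or for any other exact one. Take $p=4$, $m=a=2$, standard normal $x$ and $\varepsilon$, and

$$y=x_1^2+x_2^2+cN^{-1/2}x_3^2+\varepsilon.$$

The case $c=0$ is regular, and the others are contiguous to it. The score $\varepsilon x_3^2$ is correlated with $(x_3^2-x_4^2)\{1(y\text{ in the first slice})-1/h\}$, which is proportional to a contrast in the linear expansion of $t$. Hence $T$ has limiting power above $\alpha$ when $c\ne0$. But $k_*\le2$, by rotation of $(x_1,x_2)$, so every similar test has power $\alpha$.

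The obstruction disappears if exactness is relaxed very slightly. Let $\mathbb P_N$ be the empirical distribution of $(y,x)$, and let $\delta_N\to0$ with $N\delta_N^2/\log N\to\infty$. Put $T^\dagger=N$ if $\inf_{Q\in\mathcal H_m}\|\mathbb P_N-Q\|>\delta_N$, and $T^\dagger=\tilde T$ otherwise.

**Theorem 3.** Let $0\le m\le p-2$. Under every member of $\mathcal H_m$, the total variation distance between the distribution of $T^\dagger$ and $\chi^2_\nu$ is at most

$$\eta_N=8(N+1)^{p+2}\exp(-N\delta_N^2/32).$$

Theorem 1(b) holds with $T^\dagger$ in place of $\tilde T$. Moreover, $T^\dagger\to\infty$ in probability under every member of $\mathcal P$ with $k>m$.

To determine $k$, take $a=2$ and test $m=0,1,\ldots,p-2$ in turn at level $\alpha$. Let $\hat k$ be the first value not rejected, or $p-1$ if all are rejected. Overestimation requires rejection at $m=k$, and $m<k\le p/2$ implies $k<p-m$. The theorems therefore give the following.

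**Corollary 1.** For every member of $\mathcal P$, the procedure based on $\tilde T$ satisfies $\Pr(\hat k>k)\le\alpha$ in finite samples, and $\Pr(\hat k=k)\to1-\alpha$ if $k\le\min(p/2,p-2)$. The procedure based on $T^\dagger$ satisfies $\Pr(\hat k>k)\le\alpha+\eta_N$, and $\Pr(\hat k=k)\to1-\alpha$ whenever $k\le p-2$.

No such finite-sample guarantee is possible under Li's linearity condition alone, as an argument in the manner of Bahadur and Savage (1956) and Shah and Peters (2020) shows. Draw $n$ points from any $P\in\mathcal P$ and give each mass $(1-\eta)/n$. Give mass $\eta/n$ to a copy of each point in which $x_2,\ldots,x_p$ are multiplied by $-(1-\eta)/\eta$. In the resulting distribution $y$ is a function of $x_1$, and $E(x_i\mid x_1)=0$ for $i\ge2$. Averaged over the initial draw, a sample of size $N$ from it is within $N^2/n+N\eta$ in total variation of a sample from $P$. A test of $k\le1$ that has level $\alpha$ under the linearity condition thus has power at most $\alpha$ at $P$.

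Our results are theoretical, and we report no simulations. The splitting and randomization may cost considerable power at moderate $N$, and we give no efficient algorithm for the infima in Step 1 or in $T^\dagger$. For $p<2m+2$, we have not determined whether similar tests can detect every alternative with $k_*>m$.

## APPENDIX: PROOFS

### A.1 Proof of Theorem 1

We use the following property of (4), proved in Section A.5.

**Lemma 3.** Let $\xi_1,\ldots,\xi_L$ be independent and identically distributed, with mean 0 and $|\xi_j|\le\kappa_1$, where $\kappa_1\ge1$. Draw $\zeta$ from $\pi_L$.

(a) The unconditional distribution of $\zeta$ is $\pi_0$.

(b) If $\rho\to\infty$, $(\rho\kappa_1)^3/L^{1/2}\to0$, and $\operatorname{cov}(\xi_1)\to I$, then $\zeta-L^{-1/2}\sum_j\xi_j\to0$ in probability.

*Part (a).* Replace each $x$ in a block by $Mx+c$, with $M$ nonsingular, and replace $C$ by $(M')^{-1}C$. The matrix

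$$O=(M\hat\Omega M')^{-1/2}M\hat\Omega^{1/2}$$

is orthogonal, and $\det O=\operatorname{sign}\det M$. The quantities $\bar w_i$ and $\hat\Omega^{1/2}C$ are premultiplied by $O$, while $S_i$, $\hat W_a$, and $\hat P$ are conjugated by $O$. Hence $A_1$ and $A_2$ are premultiplied by $O$, and $e$ becomes $(\det O)Oe$. The exceptional events are unchanged. Thus $u(C,D)$ is multiplied by $\operatorname{sign}\det M$.

For the map in Lemma 2, $M'C=C$ and $\det M=-1$. So, given $(C,D)$, the vector $u(C,D)$ is symmetric about 0. Different copies of $C$ may need different reflections, but each coordinate of the truncated vector $u$ is symmetric, and so $Eu=0$.

Applying the map of Lemma 2 to block $j$ of Step 1 leaves $y$ and $C'x$ unchanged. It therefore replaces $P_j$ by $gP_j$ and interchanges $\Delta^+(P_j,P_0)$ and $\Delta^-(P_j,P_0)$. (These are measurable, since they take finitely many values on semialgebraic sets.) Given $C$ and $P_0$, the successes are thus independent with probability $1/2$.

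Now condition on all copies of $(C,D)$ and on the blocks of Step 2. The event $\mathcal E$ has probability $\alpha_J$ and is independent of the $\xi_j$. By Lemma 3(a), $\zeta$ has distribution $\pi_0$ given the complement of $\mathcal E$. By the choice of $\rho$, $\zeta$ is exactly $N_\nu(0,I)$.

*Part (b).* Rotate $z$ so that the EDR space is spanned by the first $m$ coordinate vectors. The distribution is invariant under the group $O(q)$ acting on the last $q$ coordinates, and the matrix $\Omega$ computed from $z$ commutes with this group. Hence $w=\Omega^{-1/2}z$ has the same invariance and the same EDR space, and its average slice covariance matrix is $I$.

By the equivariance in part (a) we may work with $w$. The transformed matrices $C$ still have Lebesgue densities. We condition on the copies of $(C,D)$, excluding null sets as needed. Let $\Gamma$ consist of the last $q$ coordinate vectors.

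We first study the slice moments. For a sample of size $n$, let $\hat\theta$ list the slice averages of $\omega=(w,ww')$, and let $\theta$ be its population value. Let $\tilde\theta$ list $(h/n)\sum_j\omega_j1(y_j\in I_i)$, where $I_1,\ldots,I_h$ are the population slices. Let $\Pi$ be the orthogonal projection that averages over $O(q)$. By invariance, $\Pi\theta=\theta$ and $E\{(I-\Pi)\omega\mid y\}=0$.

Call an observation misassigned if its sample and population slices differ. The number misassigned is at most

$$\sum_{i<h}\big|\#\{j:y_j\in I_1\cup\cdots\cup I_i\}-in/h\big|,$$

so each observation is misassigned with probability $O(n^{-1/2})$. Since $E|\omega|^2<\infty$, the Cauchy–Schwarz inequality gives

$$E|\hat\theta-\theta|=O(n^{-1/4}).\tag{A.1}$$

Given the responses, the $(I-\Pi)\omega_j$ are independent and centered. Therefore

$$nE|(I-\Pi)(\hat\theta-\tilde\theta)|^2\le2h^2E\{|\omega_1|^2\,1(\text{observation 1 misassigned})\}\to0.\tag{A.2}$$

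Next we linearize $t$. Choose $\hat\Gamma=\hat P\Gamma(\Gamma'\hat P\Gamma)^{-1/2}$. By (R2), $t=n^{1/2}G(\hat\theta)$ for a function $G$ that is smooth and $O(q)$-equivariant on a small closed ball $\mathcal N$ about $\theta$. At an invariant point of $\mathcal N$, the eigenprojections commute with $O(q)$, have rank $q$, and are close to $\Gamma\Gamma'$. They therefore equal $\Gamma\Gamma'$, and $G$ vanishes at that point.

Thus $t=n^{1/2}\{G(\hat\theta)-G(\Pi\hat\theta)\}$ when $\hat\theta\in\mathcal N$. Let $\dot G$ be the derivative at $\theta$. The mean value theorem, (A.1), and (A.2) give

$$t=\ell_n+o_p(1),\qquad \ell_n=n^{1/2}\dot G(I-\Pi)\tilde\theta=n^{-1/2}\sum_j\psi(y_j,w_j),\tag{A.3}$$

where $E\psi=0$ and $\operatorname{cov}\psi=\Phi$. Also, when $\hat\theta\in\mathcal N$, $|t|$ is at most a constant times $n^{1/2}|(I-\Pi)\hat\theta|$. Because $\dot G$ is equivariant, $\psi$ has no invariant component. Hence the matrices listed in any element of the range of $\Phi$ are symmetric with trace 0.

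We now show that the vectors (3) determine $t$ in the limit. Let $P_\lambda$ be the eigenprojection for one of the $m$ largest roots of $W_a$. Its rank is at most $q-1$, so the columns of $P_\lambda C$ almost surely span its range. On the EDR space, $P_\lambda$ is a polynomial in $W_a$ of degree below $m$. Thus the columns of $(I-\Gamma\Gamma')W_a^lC$, $l<m$, span the EDR space, and the limit of $A_1$ has rank $m$ for almost every $D$. The limit of $A_2$ has rank $q-1$. Shrink $\mathcal N$ so that these ranks hold throughout it.

On $\mathcal N$, $e$ lies in the range of $\hat P$, and $A_2'e=0$. Writing $(t_i,Z_i)$ for the quantities in (2), we can express (3) as

$$(\hat\Gamma'e)'t_i,\qquad(\hat\Gamma'A_2)'Z_i(\hat\Gamma'e).$$

Before truncation, then, $u=\hat\Lambda t$, where $\hat\Lambda$ is bounded on $\mathcal N$ and tends in probability to a matrix $\Lambda$.

For each copy of $C$, $\hat\Gamma'e$ tends to a unit vector $v$ orthogonal to the columns of $\Gamma'C$. The $q$ vectors so obtained are independent, and each has probability 0 of lying in any given hyperplane through the origin. So they are almost surely linearly independent and pairwise nonorthogonal. Suppose that $\Lambda$ annihilates an element $(t_i,Z_i)$ of the range of $\Phi$. Each $t_i$ is then orthogonal to every $v$, and so vanishes. Every $v$ is a latent vector of $Z_i$, and nonorthogonality forces the roots to agree. Thus $Z_i$ is a scalar matrix with trace 0, and it also vanishes. Hence $\Lambda$ is injective on the range of $\Phi$. It follows that $V=\Lambda\Phi\Lambda'$ has rank $\nu$ and that

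$$s'\Lambda'V^+\Lambda s=s'\Phi^+s\quad\text{for }s\text{ in the range of }\Phi.\tag{A.4}$$

It remains to combine the blocks. For a block of size $b$ we have $u-\Lambda\ell_b\to0$ in probability, and

$$|u|^2\le\text{const}\cdot b|(I-\Pi)\hat\theta|^2+d\kappa^2\,1(\hat\theta\notin\mathcal N).$$

The first term is uniformly integrable, by (A.2) and the uniform integrability of squared normalized sums of independent identically distributed vectors with mean 0 and finite variance. The second has expectation $O(\kappa^2b^{-1/4})\to0$. Consequently

$$E|u-\Lambda\ell_b|^2\to0.\tag{A.5}$$

In particular $Euu'\to V$. Since $\kappa^4/L_0\to0$, we also have $\hat V\to V$ in probability. Hence $\hat\Xi'\hat\Xi\to V^+$ and $\hat\Xi E(uu')\hat\Xi'\to I$ in probability.

The differences $u_j-\Lambda\ell_{b,j}$ are independent across blocks and have mean exactly 0. By (A.5),

$$L^{-1/2}\sum_ju_j=\Lambda s+o_p(1),\qquad s=L^{-1/2}\sum_j\ell_{b,j}.$$

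Because $Lb/N\to1$, $s=\ell_N+o_p(1)$. Now (A.3), (A.4), and (R3) give $|L^{-1/2}\sum_j\xi_j|^2=T+o_p(1)$.

Finally, $2^{-J}\le\alpha_J\le e^{-J/8}$. So $\Pr(\mathcal E)\to0$, $\rho\to\infty$, and $\rho^2=O(\log N)$. Apply Lemma 3(b) conditionally on Step 2, along subsequences on which $\hat\Xi E(uu')\hat\Xi'\to I$ almost surely. This gives $\tilde T=T+o_p(1)$. Dominated convergence removes the conditioning on $(C,D)$, and contiguity gives the last assertion. ∎

### A.2 Proof of Theorem 2

*Part (a).* Fix $C$ such that $\tilde C=\Sigma^{1/2}C$ satisfies the conclusion of Lemma 1(b), and let $P$ be the distribution of $(y,C'x,x)$. We claim that $\Delta^-(P,P)>0$.

Otherwise there are maps $g_n$ with negative determinant and $\|g_nP-P\|\to0$. By the Cramér–Wold theorem, $g_nP\to P$ weakly. Write $g_n$ in standardized coordinates as $z\mapsto M_nz+c_n$. For a unit vector $v$, the variable $v'(M_nz+c_n)$ is distributed as $|M_n'v|z_1+v'c_n$, and it converges in distribution to the nondegenerate variable $z_1$. The convergence of types theorem gives $|M_n'v|\to1$ and $v'c_n\to0$.

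Along a subsequence, then, $M_n$ tends to an orthogonal $O$ with $\det O=-1$, and $(y,\tilde C'z,Oz)$ is distributed as $(y,\tilde C'z,z)$. Thus $O\in K$. Also $\tilde C'Oz=\tilde C'z$ almost surely, so $O\tilde C=\tilde C$. This contradicts Lemma 1(b) and proves the claim.

The half-space distance is invariant under invertible affine maps. Therefore

$$\Delta^+(P_j,P_0)\le\|P_j-P_0\|,\qquad \Delta^-(P_j,P_0)\ge\Delta^-(P,P)-\|P_j-P\|-\|P_0-P\|.$$

By the uniform law of large numbers for half-spaces, the probability of a success tends to 1. Markov's inequality for the number of failures gives $\Pr(\mathcal E)\to1$. On $\mathcal E$ we have $\tilde T>\rho^2\to\infty$. The last assertion of (a) follows from Lemma 1(a).

*Part (b).* We use only null distributions with the same $\mu$ and $\Sigma$ as the alternative, so we may take $x=z$. Let $\phi$ be the rejection probability given the data. By averaging over permutations, we may assume that it is symmetric in the observations.

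Let $F$ and $\lambda$ be the distributions of $|z|$ and $y$ under the alternative, and let $\sigma_r$ be uniform on the sphere of radius $r$. After a rotation, the alternative has a conditional density $G_0(z,y)$ with respect to $\lambda$ that depends on $z$ only through $|z|$ and the vector $s$ of its first $m$ coordinates. For $r=(r_1,\ldots,r_N)$ define

$$\Psi_r(G_1,\ldots,G_N)=\int(\phi-\alpha)\prod_{i=1}^NG_i(z_i,y_i)\,\sigma_{r_i}(dz_i)\,\lambda(dy_i),$$

and put $Q_r(G)=\Psi_r(G,\ldots,G)$. It suffices to show that $Q_r(G_0)=0$ for $F^N$-almost every $r$.

We begin by conditioning on the radii. Let $\mathcal G$ consist of the finite sums

$$G(z,y)=1+\sum_l\omega_l(y)f_l(B'z),$$

where $B$ is $p\times m$, each $f_l$ is continuous, and each $\omega_l$ is bounded with $\int\omega_l\,d\lambda=0$. If the $f_l$ are bounded and $|c|$ is small, then $1+c(G-1)$ is a conditional density. With any radial distribution $F_1$ it defines a member of $\mathcal H_m$. Hence

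$$\int Q_r\{1+c(G-1)\}\,F_1^N(dr)=0$$

for every $F_1$ with a bounded density relative to $F$. The integrand is symmetric in $r$. Polarizing in $F_1$ shows that its $F^N$-integral over every product set is 0, so it vanishes almost everywhere. It is a polynomial in $c$, so $Q_r(G)=0$ almost everywhere.

Countably many such $G$ approximate every member of $\mathcal G$ in $L^1(\lambda)$, uniformly for $z$ in bounded sets. Therefore, for all $r$ outside a single null set,

$$Q_r(G)=0\quad\text{for every }G\in\mathcal G.\tag{A.6}$$

Fix such an $r$, and let $R_1<\cdots<R_n$ be its distinct entries. Consider a target $G=1+\sum_l\omega_l(y)e_l(z)$, with the $\omega_l$ as before. On each of the $n$ spheres, $e_l$ is a polynomial in $s$ of degree at most $d_0\ge1$. The polynomials may differ from sphere to sphere, so $G$ need not belong to $\mathcal G$. We will show that $Q_r(G)=0$ nevertheless.

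For any $l$ and any integer $d'$, there is a single polynomial $f$ such that, on each sphere, $f(s)-e_l(z)$ is orthogonal to all polynomials in $z$ of degree at most $d'$. To prove this, let $\sigma_j'$ be the distribution of $s$ under $\sigma_{R_j}$. Averaging over $O(q)$ turns a polynomial in $z$ into a polynomial in $s$, of no higher degree, on each sphere. So it suffices to prescribe the moments of $f\,d\sigma_j'$ up to order $d'$, for each $j$.

These moments are linearly independent as functionals of $f$. Indeed, suppose that $\sum_j\int fp_j\,d\sigma_j'=0$ for all polynomials $f$, where the $p_j$ are polynomials. The compactly supported measure $\sum_jp_j\sigma_j'$ is then zero. Since $1\le m<p$, $\sigma_j'$ has a positive density on the ball of radius $R_j$. Restricting to the outermost shell gives $p_n=0$, and induction gives $p_j=0$ for all $j$. The moments can therefore be prescribed at will.

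Apply this construction $N$ times in succession. We obtain integers $d_0\le d_1\le\cdots\le d_N$ and functions

$$G^{(i)}=1+\sum_l\omega_l(y)f_l^{(i)}(s)=G+H_i\qquad(i=1,\ldots,N).$$

Here the $f_l^{(i)}$ have degree at most $d_i$, and on each sphere $H_i(\cdot,y)$ is a finite sum of spherical harmonics of degree greater than $2Nd_{i-1}$.

For orthogonal $O$ write $G^O(z,y)=G(Oz,y)$. If $\sum_ic_i=1$, then $(\sum_ic_iG^{(i)})^O\in\mathcal G$. By (A.6) and homogeneity, $Q_r\{(\sum_ic_iG^{(i)})^O\}$ vanishes identically in $c$. The coefficient of $c_1\cdots c_N$ gives

$$N!\,Q_r(G^O)+\mathcal R(O)=0.\tag{A.7}$$

The remainder $\mathcal R(O)$ is a sum of values of $\Psi_r$ whose arguments are $G^O$ or $H_i^O$. In each term at least one $H_i$ appears, and none appears twice.

Multiply (A.7) by $Q_r(G^O)$, which is a polynomial of degree at most $Nd_0$ in the entries of $O$, and integrate with respect to Haar measure. In a given term of $\mathcal R$, let $i$ be the largest index for which $H_i$ appears. For fixed data, the integrand is $H_i(Oz,y)$ times a polynomial in $O$ of degree at most $(2N-1)d_{i-1}$.

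The Haar integral of such a product is 0. The harmonics of degree $\ell$ form an irreducible representation of the orthogonal group, on which a plane rotation through the angle $\vartheta$ has $e^{\sqrt{-1}\,\ell\vartheta}$ as a latent root. This representation therefore does not occur in tensor powers of $\mathbb R^p$ of order below $\ell$, and Schur orthogonality applies. We conclude that $\int Q_r(G^O)^2\,dO=0$. By continuity in $O$, $Q_r(G)=0$.

Finally, on each sphere $G_0-1$ is an integrable function of $(s,y)$ with $\lambda$-mean 0. It can be approximated in $L^1$ by sums $\sum_l\omega_l(y)e_l(z)$ of the kind just treated, since polynomials are dense and centering in $y$ is a bounded operation. As $\phi$ is bounded, $Q_r(G_0)=0$. ∎

### A.3 Proof of Theorem 3

The infimum defining $T^\dagger$ is that of a jointly lower semicontinuous function over an analytic set, so it is universally measurable. The Vapnik–Chervonenkis inequality (Devroye, Györfi, and Lugosi 1996, Theorem 12.5), applied to half-spaces in $\mathbb R^{p+1}$, gives $\Pr(\|\mathbb P_N-P\|>\delta_N)\le\eta_N$ for every $P$. Hence $\Pr(T^\dagger\ne\tilde T)\le\eta_N\to0$ on $\mathcal H_m$, and the first two assertions follow from Theorem 1.

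For the third it suffices to show that each $P\in\mathcal P$ with $k>m$ has positive distance from $\mathcal H_m$. Convergence in half-space distance implies weak convergence. So suppose that $Q_n\in\mathcal H_m$ converges weakly to $P\in\mathcal P$; we show that $P\in\mathcal H_m$. For $m=0$ this holds because independence is preserved under weak limits. Let $m\ge1$.

Under $Q_n$ write $x=\mu_n+M_nz$, where $z$ is spherical, $M_n$ has operator norm 1, and $y$ depends on $z$ only through its first $m$ coordinates $s$. Tightness of $x$ and symmetry about $\mu_n$ show that $\mu_n$ is bounded. The projection of $z$ on a leading singular vector of $M_n$ is then tight, and by sphericity so is $z$.

Pass to a subsequence along which $\mu_n$, $M_n$, and the distribution of $z$ converge. Under $P$, $x$ has no atoms and is not confined to a hyperplane. So the limit of $M_n$ is nonsingular, and the limiting $z$ has no atom at 0. Thus the distributions of $(y,z)$ converge to that of a standardized version of $P$, and the radial distributions $F_n$ converge to some $F$ with $F(\{0\})=0$.

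Let $\omega(y)$ be bounded and continuous, and let $G_n(s)$ be a version of $E_{Q_n}\{\omega(y)\mid z\}$ bounded by $\sup|\omega|$. Along a further subsequence, $G_n$ has a weak-star limit $G$ in $L^\infty(\mathbb R^m)$. Let $f$ be continuous with compact support in $\mathbb R^p\setminus\{0\}$. Then

$$E_{Q_n}\{\omega(y)f(z)\}=\iint G_n(s)f_r(s)\,ds\,F_n(dr),$$

where $f_r(s)$ is the density of $s$ under $\sigma_r$ times the conditional mean of $f$ given $s$.

Dilation is continuous in $L^1$. So $r\mapsto f_r$ is continuous into $L^1(\mathbb R^m)$, and it vanishes outside a compact subset of $(0,\infty)$. Hence $\int G_nf_r\to\int Gf_r$ uniformly in $r$, and the limit is bounded and continuous. It follows that $E_P\{\omega(y)f(z)\}=E_P\{G(s)f(z)\}$ for all such $f$. Thus $E_P\{\omega(y)\mid z\}$ is a function of $s$ for every $\omega$, and $k\le m$. ∎

### A.4 Proof of Lemma 1

Call a subspace $U$ *isotropic* if $O(U)\subset K$. We first show that

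$$U+V\text{ is isotropic if }U,V\text{ are isotropic and nonorthogonal and }\dim U\ge2.\tag{A.8}$$

The space $V$ has a basis of vectors none of which is orthogonal to $U$. Adjoining them one at a time, we may assume that $V$ is a line not contained in $U$. Reflection along $V$ carries $U$ to a different isotropic hyperplane of $U+V$. So the Lie algebra of $K\cap O(U+V)$ properly contains $\mathfrak{so}(U)$, and it is stable under conjugation by $O(U)$. The quotient $\mathfrak{so}(U+V)/\mathfrak{so}(U)$ is isomorphic to $U$ and is irreducible under $O(U)$. The Lie algebra is therefore all of $\mathfrak{so}(U+V)$. Since the group also contains a reflection, (A.8) follows.

In particular, the maximal isotropic subspaces of dimension at least 2 are mutually orthogonal, and so finite in number.

*Part (a).* The orthogonal complement $U_0$ of the standardized EDR space is isotropic, so $k_*\le k$. Suppose that $k\ge1$ and $k_*<p-k$. An isotropic subspace $U_*$ of dimension $p-k_*>k$ meets $U_0$ nontrivially. By (A.8) and maximality, $U_0\subset U_*$.

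Choose coordinates $z=(s_1,s_2,s_3)$, with $s_1$ in $U_*^\perp$ and $s_3$ in $U_0$. For bounded $\omega$,

$$E\{\omega(y)\mid z\}=g_0(s_1,s_2)=g_*(s_1,|z|)$$

almost surely, for some functions $g_0$ and $g_*$. Given $|z|=r$, the vector $(s_1,s_2)$ has a positive density on the ball of radius $r$. So, for almost every $r$ under the radial distribution, $g_0$ agrees almost everywhere on that ball with a function of $s_1$. These functions agree where the balls overlap, and countably many of the balls carry the whole distribution. Hence $E\{\omega(y)\mid z\}$ is a function of $s_1$, and $k\le k_*$. This proves (a).

*Part (b).* Draw the columns $c_1,\ldots,c_{q-1}$ independently from a normal distribution. Let $K_j$ be the subgroup of $K$ that fixes $c_1,\ldots,c_j$, and let $U_j$ be the orthogonal complement of its space of fixed vectors. If $U_j\ne\{0\}$, the projection $c$ of $c_{j+1}$ on $U_j$ is almost surely nonzero, and it is fixed by $K_{j+1}$. Thus $\dim U_{j+1}\le\dim U_j-1$.

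Suppose that $U_{q-1}\ne\{0\}$. Then $\dim U_j\ge q-j\ge2$ for $j\le q-2$. If $K_j$ were transitive on the unit sphere of $U_j$, averaging over $K_j$ and over $O(U_j)$ would coincide, and $U_j$ would be isotropic. It would then lie in one of the finitely many maximal isotropic subspaces of dimension at least 2. Each of these has dimension at most $q-1$, because $k_*>m$. As $U_j$ is orthogonal to $c_1,\ldots,c_j$, we would almost surely have $\dim U_j\le q-1-j$, a contradiction.

So $K_j$ is not transitive. Invariant polynomials separate the orbits of a compact linear group, so some homogeneous $K_j$-invariant polynomial $f$ on $U_j$ is nonconstant on the unit sphere. That sphere is connected. Hence $\nabla f(c)$ and $c$ are linearly independent for some $c$, and therefore for almost every $c$. Both vectors are fixed by $K_{j+1}$, which gives $\dim U_{j+1}\le\dim U_j-2$. Consequently

$$\dim U_{q-1}\le p-2(q-1)=2m+2-p\le0,$$

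again a contradiction. Thus $K_{q-1}=\{I\}$ almost surely. ∎

### A.5 Proof of Lemma 3

For each Borel set $A$, (4) shows that $\pi_j(A)$ is a martingale. This proves (a). It also shows that $\zeta$ has conditional distribution $\pi_j$ given $\xi_1,\ldots,\xi_j$, and that $E|\bar v_j|^2\le\nu$.

For (b), fix $0<\eta<1$ and put $L'=\lfloor(1-\eta)L\rfloor$. For large $L$ and $j\le L'$ we have $c_j=L^{1/2}/(L-j+1)\le\eta^{-1}L^{-1/2}$. Use $\log(1+x)=x-x^2/2+O(|x|^3)$ in (4). The cubic terms sum to $O\{(\rho\kappa_1)^3L^{-1/2}\}$. So the density of $\pi_j$ on $|v|\le\rho$ is proportional to

$$\exp\{b_j'v-v'H_jv/2+o(1)\},$$

uniformly in $v$ and $j\le L'$, where

$$H_j=I+\sum_{i\le j}c_i^2\xi_i\xi_i',\qquad b_j=\sum_{i\le j}c_i\xi_i+\sum_{i\le j}c_i^2\xi_i\xi_i'\bar v_{i-1}.$$

We have $1+\sum_{i\le j}c_i^2=(1-j/L)^{-1}+o(1)$ uniformly, and $\kappa_1^4/L\to0$. Kolmogorov's inequality therefore gives

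$$\max_{j\le L'}|H_j-(1-j/L)^{-1}I|=o_p(1).$$

The same inequality bounds the first sum in $b_j$ by $O_p(1)$, uniformly in $j\le L'$. The second sum is at most $\sum_{i\le L'}c_i^2|\xi_i|^2|\bar v_{i-1}|$, which has bounded expectation because $\xi_i$ is independent of $\bar v_{i-1}$. Thus $\max_{j\le L'}|b_j|=O_p(1)$. Since $\rho\to\infty$, the covariance matrix $\Sigma_j$ of $\pi_j$ satisfies

$$\max_{j\le L'}|\Sigma_j-(1-j/L)I|=o_p(1).\tag{A.9}$$

From (4), $\bar v_j-\bar v_{j-1}=c_j\Sigma_{j-1}\xi_j$, and $\bar v_0=0$. Hence

$$\bar v_{L'}-L^{-1/2}\sum_{j\le L'}\xi_j=L^{-1/2}\sum_{j\le L'}(L^{1/2}c_j\Sigma_{j-1}-I)\xi_j.$$

The matrix coefficients are predictable, and by (A.9) they are uniformly $o_p(1)$. Deleting those whose norm exceeds a fixed $\delta>0$ changes the sum with probability tending to 0, and leaves a martingale with second moment $O(\delta^2)$. The sum is therefore $o_p(1)$.

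Finally, $E(|\zeta-\bar v_{L'}|^2\mid\xi_1,\ldots,\xi_{L'})=\operatorname{tr}\Sigma_{L'}\to\nu\eta$ in probability, and $E|L^{-1/2}\sum_{j>L'}\xi_j|^2\to\nu\eta$. By Chebyshev's inequality,

$$\limsup\Pr\Big(\Big|\zeta-L^{-1/2}\sum_{j\le L}\xi_j\Big|>3\delta\Big)\le2\nu\eta/\delta^2.$$

Letting $\eta\to0$ completes the proof. ∎
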